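\documentclass[]{amsart}

\usepackage[sort]{natbib}
\bibpunct[, ]{(}{)}{;}{a}{,}{,}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,times,cmll,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{example}{Example}

\newcommand{\FL}{\mathsf{FL}}
\newcommand{\CL}{\mathsf{CL}}
\newcommand{\CyL}{\mathsf{CyL}}
\newcommand{\MAJ}{\mathrm{MAJ}}
\newcommand{\Safe}{\mathrm{Safe}}
\newcommand{\Ph}{\mathbf{Ph}}
\newcommand{\val}[1]{\llbracket #1\rrbracket}

\begin{document}

\title{Safe Voting Rules in Extensions of the Lambek Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that classical reasoners vote on additive formulas and that the outcome is assessed in a logic between the full Lambek calculus and classical logic. We determine which classes of voting rules, understood as finite simple games, arise as the class of all rules that are safe for one such logic. They are exactly the non-empty classes of proper games that are closed under simulation, that is, under merging voters, adding dummies and discarding winning coalitions. Each class is realised by adding structural rules to a cut-free calculus for cyclic linear logic. In particular, every real number in $(1/2,1]$ is the exact supermajority that some logic requires. An unsafe rule cannot be rescued by reordering the agenda. For cyclic logics, the realisation theorem fails under any one of weakening, contraction and exchange.
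\end{abstract}

\maketitle

\section{Introduction}

Judgment aggregation (JA) studies how a group can form a view on logically connected propositions from the views of its members. Its starting point is that majorities of consistent individuals can accept propositions that are jointly inconsistent \citep{LP02}. Raising the quota helps on a fixed agenda \citep{DL07,NP07}. If all classical agendas are allowed, however, a rule given by winning coalitions guarantees consistency only when some voter has a veto.

\citet{Por13,Por17} proposed to change the logic in which the outcome is assessed. In the two-logics model of \citet[Section~9.1]{Por17}, individuals reason classically, conjunction and disjunction are read as additive connectives, and the collective judgments are tested in a substructural logic. The majority rule is then safe in linear and in relevant logic. It stays safe when contraction is added to linear logic, and it fails when weakening is added. The same paper brings the Lambek calculus into JA, so that agendas and outcomes become lists.

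In this model every logic selects a class of voting rules, namely those that never contradict it. We ask the inverse question: \emph{which classes of voting rules are selected by some logic?} The systems just mentioned yield only the two extreme classes. One consists of the rules with a vetoer, and the other of all rules in which any two winning coalitions meet. Is there a logic that requires precisely a two-thirds majority? Is there one that admits voting by districts but excludes a direct vote of the same people?

We answer the question for all finite simple games and all logics between the full Lambek calculus and classical logic. There is one evident constraint: if a safe rule can imitate another rule by letting its voters act in blocs, then the second rule is safe too. Our main result, Theorem~\ref{th:main}, says that between the two extremes there is no other constraint. The logics that witness this have an involutive negation and a cut-free sequent calculus. They are decidable whenever the prescribed class is, and their safe rules are also deductively closed.

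It is easy to make a given rule unsafe, by adopting one of its paradoxes as an axiom. The difficulty is that an axiom brings along all its substitution instances and everything that follows from them by cut, and these may be paradoxes of other rules. The effect is real. We show that in a cyclic logic with any one of weakening, contraction and exchange, a single paradox of the three-voter majority spreads to every rule without a vetoer. In the absence of these structural rules we can confine it. We use long periodic axioms, whose consequences retain a recognisable pattern, and we show that the rules which ought to remain safe can always avoid that pattern.

Section~\ref{sec:back} recalls the logics. Section~\ref{sec:model} presents the model and summarises the results. Section~\ref{sec:main} proves the classification and draws its consequences, and Section~\ref{sec:calc} gives the sequent calculi. Section~\ref{sec:order} deals with the order of the agenda, and Section~\ref{sec:struct} with the usual structural rules. Related work is discussed in Section~\ref{sec:rel}, and open questions in Section~\ref{sec:concl}.

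\section{Background on non-commutative logics}\label{sec:back}

The \emph{full Lambek calculus} $\FL$ extends the calculus of \citet{Lam58} with the additives and with two constants. Its formulas are
\[
A ::= p \mid \mathbf{1} \mid \bot \mid A\odot A \mid A\backslash A \mid A/A \mid A\with A \mid A\oplus A ,
\]
and $\neg A$ abbreviates $A\backslash\bot$. An \emph{$\FL$-algebra} is a lattice with a monoid structure $(\cdot,1)$, two operations such that $xy\le z$ iff $y\le x\backslash z$ iff $x\le z/y$, and an arbitrary element $f$ that interprets $\bot$. The product is monotone and distributes over joins. A sequent $A_1,\dots,A_k\vdash B$ is valid in the algebra if $\val{A_1}\cdots\val{A_k}\le\val{B}$ under every assignment. Every axiomatic extension $L$ of $\FL$ is sound and complete for the algebras that validate its axioms, the \emph{$L$-algebras} \citep{GJKO07}.

By a \emph{logic} we mean an axiomatic extension of $\FL$ that is contained in classical logic $\CL$. Here $\CL$ reads $\odot$ and $\with$ as conjunction, $\oplus$ as disjunction, the divisions as implication, and $\mathbf 1,\bot$ as true and false. Weakening (W), contraction (C) and exchange (E) correspond to $x\le 1$, $x\le xx$ and $xy=yx$.

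An algebra is \emph{cyclic} if $x\backslash f=f/x$ for all $x$, that is, if $xy\le f$ implies $yx\le f$. A logic is cyclic if all its algebras are. \emph{Cyclic linear logic} $\CyL$ is the least cyclic logic that proves $\neg\neg A\vdash A$. This is the system of \citet{Yet90} without exponentials and additive constants.

\subsection{Phase spaces}

Let $\Sigma^*$ be the set of words over an alphabet $\Sigma$, including the empty word $\varepsilon$. A \emph{factor} of a word is a contiguous subword, and $vu$ is a \emph{rotation} of $uv$. Let $P\subseteq\Sigma^*$ be closed under rotation. For $X\subseteq\Sigma^*$, put $X^\perp=\{v : uv\in P\text{ for all }u\in X\}$, and call $X$ a \emph{fact} if $X=X^{\perp\perp}$. The facts form a $\CyL$-algebra $\Ph(P)$ \citep{Gir87,Yet90}, in which
\begin{gather*}
X\wedge Y=X\cap Y,\qquad X\vee Y=(X\cup Y)^{\perp\perp},\qquad \neg X=X^\perp,\qquad f=P,\\
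1=\{\varepsilon\}^{\perp\perp},\qquad X_1\cdots X_k=\{u_1\cdots u_k : u_s\in X_s\}^{\perp\perp}.
\end{gather*}
Thus, for facts, $X_1\cdots X_k\le Y$ iff $u_1\cdots u_k\in Y$ for all choices of $u_s\in X_s$.

\section{A model of judgment aggregation with two logics}\label{sec:model}

We follow \citet{Por17}, combining his two-logics model with his use of lists. A formula is \emph{additive} if it is built from variables by $\neg$, $\with$ and $\oplus$. An \emph{agenda} is a finite list of additive formulas. A \emph{profile} for a finite non-empty set $N$ of voters is a family $(v_i)_{i\in N}$ of classical valuations. We write $N_A=\{i : v_i\models A\}$.

\subsection{Voting rules and safety}

A \emph{game} on $N$ is a non-empty family $G$ of non-empty subsets of $N$ that is closed under supersets. Its members are the \emph{winning coalitions}. Under a profile, $G$ \emph{accepts} $A$ if $N_A\in G$, and the \emph{outcome} on an agenda is the sublist of accepted formulas. The game is \emph{proper} if any two winning coalitions meet. A \emph{vetoer} is a voter who belongs to all winning coalitions. For $1\le m\le n$, the quota rule $Q_{n,m}$ consists of the sets of at least $m$ out of $n$ voters. For odd $n$, the majority rule is $\MAJ_n=Q_{n,(n+1)/2}$.

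Without weakening, a consistent list may have inconsistent sublists. For this reason \citet{Por17} requires \emph{robust consistency}: no sublist, contiguous or not, entails $\bot$. Asking this of the outcome for all agendas and profiles gives the following notion.

\begin{definition}
A \emph{paradox} of $G$ in $L$ is a profile together with accepted additive formulas $A_1,\dots,A_k$ such that $A_1,\dots,A_k\vdash_L\bot$. The game $G$ is \emph{safe} for $L$ if it has no paradox in $L$. The class of safe games, on all finite sets of voters, is denoted by $\Safe(L)$.
\end{definition}

Agendas are often required to be closed under complements and free of repetitions, tautologies and contradictions. This does not affect safety. In a paradox we can replace each $A_s$ by $A_s\with r_s$, where $r_s$ is a new variable that everybody accepts, and then add the negations to the agenda. The restriction to additive formulas, on the other hand, is essential. Since $\FL$ proves $p_1,\dots,p_k,\neg(p_1\odot\dots\odot p_k)\vdash\bot$, agendas with $\odot$ defeat every game without a vetoer in every logic.

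\begin{definition}
A game $G$ on $N$ \emph{simulates} a game $H$ on $M$ if there is a map $h:N\to M$ such that $h^{-1}(S)\in G$ for every $S\in H$. An \emph{ideal} is a non-empty class of proper games that contains every game simulated by one of its members.
\end{definition}

In words: if each voter $i$ copies voter $h(i)$, then $G$ accepts whatever $H$ accepts. Simulation is reflexive and transitive, and a game simulated by a proper game is proper. Every game simulates every game with a vetoer, by a constant map. Hence every ideal contains all games with a vetoer.

\begin{proposition}\label{prop:nec}
For every logic $L$, the class $\Safe(L)$ is an ideal.
\end{proposition}

\begin{proof}
A game with a vetoer is safe, because the vetoer's valuation satisfies all accepted formulas and $L\subseteq\CL$. A game with two disjoint winning coalitions can accept both $p$ and $\neg p$, and $p,\neg p\vdash_L\bot$. Finally, suppose that $G$ simulates $H$ by $h$. A paradox of $H$ with profile $(v_m)_{m\in M}$ is then a paradox of $G$ with profile $(v_{h(i)})_{i\in N}$.
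\end{proof}

\subsection{Summary of results}

Our main theorem is the converse.

\begin{theorem}\label{th:main}
For a class $\mathcal C$ of games, the following are equivalent.
\begin{enumerate}
\item $\mathcal C=\Safe(L)$ for some logic $L$.
\item $\mathcal C=\Safe(L)$ for some logic $L$ that extends $\CyL$.
\item $\mathcal C$ is an ideal.
\end{enumerate}
\end{theorem}

Table~\ref{tab:sum} shows what our results say about quota rules. The first two lines are the familiar extremes.

\begin{table}[h]
\small
\begin{tabular}{|l|c|l|}
\hline
Collective logic & $Q_{n,m}$ is safe iff & Reference\\
\hline
$\CL$ & $m=n$ & \citet{DL07}\\
$\FL$, $\CyL$ & $m>n/2$ & cf.\ \citet{Por17}\\
$\CyL$ plus one suitable axiom & $m>2n/3$ & Corollary~\ref{cor:three}\\
a logic chosen for a real $q\in(1/2,1]$ & $m\ge qn$ & Corollary~\ref{cor:quota}\\
cyclic, with W, C or E, and $\MAJ_3$ unsafe & $m=n$ & Theorem~\ref{th:struct}\\
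\hline
\end{tabular}
\medskip
\caption{Safe quota rules for classical voters and additive agendas.}
\label{tab:sum}
\end{table}

\section{Judgment aggregation in extensions of cyclic linear logic}\label{sec:main}

\subsection{From paradoxes to words}

Fix a set $N$ of voters and a cyclic algebra $\mathbf A$. A family $(a_i)_{i\in N}$ in $\mathbf A$ is \emph{orthogonal} if $a_ia_{i'}\le f$ whenever $i\ne i'$. A word $w=w_1\cdots w_k$ over $N$ is a \emph{law} of $\mathbf A$ if $a_{w_1}\cdots a_{w_k}\le f$ for every orthogonal family. A \emph{transversal} of a list $\sigma=(S_1,\dots,S_k)$ of non-empty coalitions is a word $w$ with $w_s\in S_s$ for all $s$.

The first lemma is a version of Kalm\'ar's lemma.

\begin{lemma}\label{lem:kalmar}
For every profile and every orthogonal family $(a_i)_{i\in N}$ in $\mathbf A$, there is an assignment such that, for all additive $A$ and all $i\in N$,
\[
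v_i\models A\ \text{ implies }\ a_i\le\val A,\qquad
v_i\not\models A\ \text{ implies }\ \val A\, a_i\le f .
\]
\end{lemma}

\begin{proof}
Put $z=\bigwedge_i\neg a_i$ and $\val p=z\vee\bigvee_{v_i\models p}a_i$. For variables, the claims follow from orthogonality and from $za_i\le f$, which holds by cyclicity. The inductive steps for $\with$ and $\oplus$ use only monotonicity and distribution over joins. If $v_i\models\neg B$, then $\val B a_i\le f$, so $a_i\le\val{\neg B}$. If $v_i\not\models\neg B$, then $a_i\le\val B$, so $a_i\val{\neg B}\le f$, and cyclicity applies.
\end{proof}

Take a variable $p_i$ for each voter. Let $\alpha_i$ be the additive conjunction of $p_i$ and of all $\neg p_{i'}$ with $i'\ne i$. Let $\alpha_S$ be the additive disjunction of the $\alpha_i$ with $i\in S$. In the \emph{canonical profile}, $v_i$ makes only $p_i$ true, so that $N_{\alpha_S}=S$. The \emph{dilemma} of the list $\sigma$ is the sequent
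\[
D(\sigma):\qquad \alpha_{S_1},\dots,\alpha_{S_k}\vdash\bot .
\]
No valuation satisfies two of the $\alpha_i$. So $D(\sigma)$ is classically valid when $S_1\cap\dots\cap S_k=\emptyset$.

\begin{lemma}\label{lem:laws}
Let $\mathbf A$ be cyclic and let $\sigma=(S_1,\dots,S_k)$.
\begin{enumerate}
\item If every transversal of $\sigma$ is a law of $\mathbf A$, then $D(\sigma)$ is valid in $\mathbf A$.
\item Suppose that $A_1,\dots,A_k\vdash\bot$ is valid in $\mathbf A$, where the $A_s$ are additive, and that some profile has $S_s\subseteq N_{A_s}$ for all $s$. Then every transversal of $\sigma$ is a law of $\mathbf A$. In particular, the converse of (1) holds.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Under any assignment the $\val{\alpha_i}$ are orthogonal, since $\val{\alpha_i}\val{\alpha_{i'}}\le\val{p_i}\val{\neg p_i}\le f$ for $i\neq i'$. The product $\val{\alpha_{S_1}}\cdots\val{\alpha_{S_k}}$ is the join of the products $\val{\alpha_{w_1}}\cdots\val{\alpha_{w_k}}$ over all transversals $w$.

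(2) Given an orthogonal family, take the assignment of Lemma~\ref{lem:kalmar}. For every transversal $w$ we get $a_{w_1}\cdots a_{w_k}\le\val{A_1}\cdots\val{A_k}\le f$.
\end{proof}

\subsection{One axiom for each voting rule}

Fix an effective enumeration $H_1,H_2,\dots$ of the games without a vetoer whose set of voters has the form $\{1,\dots,n\}$. Let $M_j$ be the set of voters of $H_j$, and let $\ell_j$ be the least prime that is at least $\max(5,|H_j|)$. Choose effectively a sequence $(S^j_s)_{s\in\mathbb Z}$ of members of $H_j$ such that $S^j_{s+\ell_j}=S^j_s$ and every member of $H_j$ occurs. Put
\[
\lambda_j=3\cdot2^j\,\ell_j(\ell_j+1),\qquad \sigma_j=(S^j_1,\dots,S^j_{3\lambda_j}).
\]
For a set $K$ of positive integers, let $L_K$ be the extension of $\CyL$ by the axioms $D(\sigma_j)$ with $j\in K$. These axioms are classically valid, so $L_K$ is a logic.

\begin{theorem}\label{th:LK}
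A game is safe for $L_K$ iff it is proper and simulates no $H_j$ with $j\in K$.
\end{theorem}

For the proof, fix $K$ and a set $N$ of voters. The next definition describes the traces that the axioms leave in a word.

\begin{definition}
A word $x_1x_2\cdots$ over $N$ is a \emph{mark} in the following cases.
\begin{itemize}
\item Type $0$: it has length $6$, and $x_1\ne x_2$, $x_3\ne x_4$, $x_5\ne x_6$.
\item Type $j$, for $j\in K$: it has length $\lambda_j$, and there are $h:N\to M_j$ and $t\in\mathbb Z$ such that $h(x_s)\in S^j_{t+s}$ for $1\le s\le\lambda_j$.
\end{itemize}
A word is \emph{clean} if none of its factors is a mark.
\end{definition}

We first show that the games which ought to be safe can avoid all marks at once.

\begin{lemma}\label{lem:clean}
Let $G$ be a proper game on $N$ that simulates no $H_j$ with $j\in K$. Then every list $(T_1,\dots,T_k)$ of members of $G$ has a clean transversal $w$, with $w_1=w_2$ if $k\ge2$.
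\end{lemma}

\begin{proof}
Put $T_s=N$ for $s>k$. We choose $w_s\in T_s$ for all $s\ge1$ so that no factor is a mark, and then keep the first $k$ letters. Each type of mark is excluded by its own set of positions.

For each $r\ge0$, choose $w_{3r+1}=w_{3r+2}$ in $T_{3r+1}\cap T_{3r+2}$. This is possible since $G$ is proper. For any $s$, one of $s,s+2,s+4$ is congruent to $1$ modulo $3$. So no mark of type $0$ starts at position $s$.

The remaining positions are the positive multiples of $3$. They are partitioned into the progressions
\[
X_j=\{s\ge1 : s\equiv3\cdot2^{j-1}\pmod{3\cdot2^j}\},\qquad j\ge1 .
\]
If $j\notin K$, choose the letters on $X_j$ arbitrarily. If $j\in K$, cut $X_j$ into consecutive groups $X_{j,0},X_{j,1},\dots$ of $\ell_j$ elements each, and consider one group $X_{j,g}$. As $3\cdot2^j$ is coprime to $\ell_j$, the group meets every residue class modulo $\ell_j$. So $S^j_{g+s}$ runs through all of $H_j$ as $s$ runs through the group. For $i\in N$, let
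\[
Z_i=\{m\in M_j : m\in S^j_{g+s}\text{ for all }s\in X_{j,g}\text{ with }i\in T_s\}.
\]
Suppose that every $Z_i$ is non-empty, and pick $h(i)\in Z_i$. Then $T_s\subseteq h^{-1}(S^j_{g+s})$ for all $s\in X_{j,g}$, so $G$ simulates $H_j$, contrary to the hypothesis. Hence we can fix a voter $i$ with $Z_i=\emptyset$. For $s\in X_{j,g}$, put $w_s=i$ if $i\in T_s$, and choose any $w_s\in T_s$ otherwise. This ensures that
\begin{equation}\label{eq:test}
\text{no map $h:N\to M_j$ satisfies $h(w_s)\in S^j_{g+s}$ for all $s\in X_{j,g}$,}
\end{equation}
because such a map would have $h(i)\in Z_i$.

Now suppose that a mark of type $j$ occupies an interval $I$ of positions. Then there are $h$ and $t$ such that $h(w_s)\in S^j_{t+s}$ for all $s\in I$. The interval contains $\ell_j(\ell_j+1)$ consecutive elements of $X_j$, and therefore $\ell_j$ consecutive whole groups. One of these has an index $g\equiv t\pmod{\ell_j}$, which contradicts \eqref{eq:test}.
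\end{proof}

Let $P\subseteq N^*$ consist of the two-letter words $ii'$ with $i\ne i'$, together with all words that have a rotation containing three non-overlapping marks as factors. The set $P$ is closed under rotation. The number three is chosen for the following reason.

\begin{lemma}\label{lem:two}
If $u$ and $v$ are clean and $uv\in P$, then $uv$ is a two-letter word with distinct letters.
\end{lemma}

\begin{proof}
Write $uv$ on a circle. A mark on this circle lies neither within $u$ nor within $v$. So it straddles one of the at most two points at which these words begin and end. Non-overlapping marks cannot straddle the same point, so there are at most two of them.
\end{proof}

\begin{lemma}\label{lem:closure}
$\Ph(P)$ is an $L_K$-algebra.
\end{lemma}

\begin{proof}
Let $j\in K$, let $k=3\lambda_j$, and let $y$ be a transversal of $\sigma_j$. By Lemma~\ref{lem:laws}(1), it suffices to show that $y$ is a law of $\Ph(P)$. By the description of products of facts, this follows from the next claim.
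\begin{quote}
If $u_1,\dots,u_k\in N^*$ satisfy $u_su_t\in P$ whenever $y_s\ne y_t$, then $u_1\cdots u_k\in P$.
\end{quote}
Divide the positions $1,\dots,k$ into three intervals of length $\lambda_j$. Let $I$ be one of them, and let $u_I$ be the concatenation of the $u_s$ with $s\in I$. We show that $u_I$ contains a mark, which proves the claim.

If some $u_s$ with $s\in I$ is not clean, we are done. So assume that all of them are clean. By Lemma~\ref{lem:two},
\begin{equation}\label{eq:pair}
\text{$u_su_t$ has length $2$ and distinct letters, for all $s,t\in I$ with $y_s\ne y_t$.}
\end{equation}
Since $H_j$ has no vetoer, $y$ is not constant on any $\ell_j$ consecutive positions.

\emph{Case 1: every $u_s$ with $s\in I$ is a single letter.} By \eqref{eq:pair}, $u_s=u_t$ implies $y_s=y_t$. So there is a map $h:N\to M_j$ with $h(u_s)=y_s\in S^j_s$ for all $s\in I$. Thus $u_I$ is a mark of type $j$.

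\emph{Case 2: some $u_s$ with $s\in I$ is not a single letter.} Pair it with a position of $I$ where $y$ has another value. By \eqref{eq:pair}, one of the two words is empty; call it $u_r$. Again by \eqref{eq:pair}, for each $t\in I$ with $y_t\ne y_r$, the word $u_t$ has length $2$ and distinct letters. There are at least $\lambda_j/\ell_j\ge3$ such positions $t$. Pairing with one of them shows that $u_s$ is empty for every $s\in I$ with $y_s=y_r$. Thus $u_I$ is a concatenation of at least three two-letter words, each with distinct letters. It begins with a mark of type $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:LK}]
For $j\in K$, the axiom $D(\sigma_j)$ and the canonical profile form a paradox of $H_j$. By Proposition~\ref{prop:nec}, a safe game is therefore proper and simulates no such $H_j$.

Conversely, let $G$ be a game on $N$ with these two properties, and suppose that it has a paradox $A_1,\dots,A_k$ in $L_K$. Let $w$ be the transversal of $(N_{A_1},\dots,N_{A_k})$ given by Lemma~\ref{lem:clean}. By Lemmas~\ref{lem:closure} and~\ref{lem:laws}(2), $w$ is a law of $\Ph(P)$. The facts $a_i=\{i\}^{\perp\perp}$ form an orthogonal family, because $ii'\in P$ for $i\ne i'$. Hence $w\in P$. As $w$ and $\varepsilon$ are clean, Lemma~\ref{lem:two} gives $k=2$ and $w_1\ne w_2$. This contradicts the choice of $w$.
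\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Clearly (2) implies (1), and (1) implies (3) by Proposition~\ref{prop:nec}. Let $\mathcal C$ be an ideal and put $K=\{j : H_j\notin\mathcal C\}$. A member of $\mathcal C$ is proper and simulates no $H_j$ with $j\in K$. A game outside $\mathcal C$ has no vetoer, so it is isomorphic to, and hence simulates, some $H_j$ with $j\in K$. Theorem~\ref{th:LK} gives $\Safe(L_K)=\mathcal C$.
\end{proof}

In these logics, safety brings deductive closure with it.

\begin{proposition}
Let $G$ be safe for $L_K$, and let $A_1,\dots,A_k\vdash_{L_K}B$, where all formulas are additive. If $G$ accepts $A_1,\dots,A_k$ under a profile, then it accepts $B$.
\end{proposition}

\begin{proof}
For $k\le1$, this follows from $L_K\subseteq\CL$ and the closure of $G$ under supersets. For $k\ge2$, take $w$ and $(a_i)$ as in the proof of Theorem~\ref{th:LK}, and the assignment of Lemma~\ref{lem:kalmar}. Then $w\in\val B$. If some voter $i$ rejected $B$, we would have $wi\in P$, contrary to Lemma~\ref{lem:two}. So $N_B=N$.
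\end{proof}

\subsection{Consequences for quota rules and other games}

\begin{corollary}\label{cor:quota}
For every real $q\in(1/2,1]$, some logic extending $\CyL$ has the following property: a game is safe iff there is a probability measure on its voters that gives each winning coalition weight at least $q$. In this logic, $Q_{n,m}$ is safe iff $m\ge qn$.
\end{corollary}

\begin{proof}
The games described are proper, and they include the dictatorships. If $G$ simulates $H$ by $h$, then the image under $h$ of a suitable measure for $G$ is a suitable measure for $H$. So these games form an ideal. For $Q_{n,m}$, the $m$ lightest voters always have weight at most $m/n$, and the uniform measure attains this bound.
\end{proof}

\begin{corollary}\label{cor:three}
There is a logic, extending $\CyL$ by a single axiom, for which a game is safe iff any three winning coalitions have a common member. In this logic, $Q_{n,m}$ is safe iff $m>2n/3$.
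\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:LK} with $K=\{j\}$, where $H_j=\MAJ_3$. If $G$ simulates $\MAJ_3$, the preimages of the three pairs are winning and have no common member. Conversely, if $T_1,T_2,T_3\in G$ have no common member, then sending each voter $i$ to an index $r$ with $i\notin T_r$ is a simulation of $\MAJ_3$. For $Q_{n,m}$, such a triple exists iff $3(n-m)\ge n$.
\end{proof}

The games simulated by a proper game form an ideal. So Theorem~\ref{th:main} and Proposition~\ref{prop:nec} also tell us exactly when a possibility result transfers from one rule to another.

\begin{corollary}\label{cor:transfer}
Let $G$ be proper. Then $H$ is safe for every logic for which $G$ is safe iff $G$ simulates $H$.
\end{corollary}

\begin{example}
Divide nine voters into three districts of three, and let $G$ be the majority of the district majorities. If $\MAJ_9$ simulated $G$, some probability measure would give every member of $G$ weight at least $5/9$. But under any such measure the minimal members of $G$ have average weight $4/9$. If $G$ simulated $\MAJ_9$ by $h$, take $T\in G$ with four members. The complement of $h(T)$ would be a majority, and its preimage would be a member of $G$ disjoint from $T$. So neither rule simulates the other. Hence one logic admits the vote by districts and excludes the direct vote, and another does the opposite.
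\end{example}

A game is \emph{decisive} if, of each coalition and its complement, exactly one wins. Such games accept exactly one of $A$ and $\neg A$. A \emph{dummy} is a voter whose membership never affects whether a coalition wins.

\begin{corollary}
Two decisive games without dummies that are safe for the same logics are isomorphic.
\end{corollary}

\begin{proof}
Decisive games are proper, so by Corollary~\ref{cor:transfer} the two games simulate each other. Let $G$ simulate $H$ by $h:N\to M$. By decisiveness, $S\in H$ iff $h^{-1}(S)\in G$. Any voter outside the image of $h$ would be a dummy, so $h$ is onto. By symmetry $|N|=|M|$, and $h$ is an isomorphism.
\end{proof}

\section{Sequent calculi}\label{sec:calc}

We now show that the logics $L_K$ differ from $\CyL$ only by structural rules. Put $A\parr B=\neg(\neg B\odot\neg A)$. Call a formula \emph{normal} if it is built from $p$, $\neg p$, $\mathbf 1$ and $\bot$ by $\odot$, $\parr$, $\with$ and $\oplus$. In $\CyL$, the De Morgan laws effectively turn every formula into an equivalent normal one, and $\Gamma\vdash B$ is equivalent to $\Gamma,\neg B\vdash\bot$. It is therefore enough to consider sequents $\Gamma\vdash\bot$ of normal formulas, which we write as $\Gamma\vdash$.

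Table~\ref{tab:calc} gives the usual cut-free rules for $\CyL$ in left-sided form. It also has a structural rule $R_y$ for each $j\in K$ and each transversal $y=y_1\cdots y_k$ of $\sigma_j$.

\begin{table}[h]
\begin{gather*}
\frac{}{p,\neg p\vdash}\qquad
\frac{}{\bot\vdash}\qquad
\frac{\Gamma\vdash}{\Gamma,\mathbf 1\vdash}\qquad
\frac{\Gamma,\Delta\vdash}{\Delta,\Gamma\vdash}\\[6pt]
\frac{\Gamma,A,B\vdash}{\Gamma,A\odot B\vdash}\qquad
\frac{\Gamma,A\vdash\qquad B,\Delta\vdash}{\Gamma,A\parr B,\Delta\vdash}\qquad
\frac{\Gamma,A_i\vdash}{\Gamma,A_1\with A_2\vdash}\qquad
\frac{\Gamma,A\vdash\qquad\Gamma,B\vdash}{\Gamma,A\oplus B\vdash}\\[6pt]
\frac{\Gamma_s,\Gamma_t\vdash\quad\text{for all $s,t$ with $y_s\ne y_t$}}{\Gamma_1,\dots,\Gamma_k\vdash}\;R_y
\end{gather*}
\caption{A cut-free calculus for $L_K$.}
\label{tab:calc}
\end{table}

\begin{proposition}\label{prop:calc}
For a list $\Gamma$ of normal formulas, $\Gamma\vdash_{L_K}\bot$ iff $\Gamma\vdash$ is derivable by the rules of Table~\ref{tab:calc}. If $K$ is decidable, then provability in $L_K$ is decidable.
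\end{proposition}

\begin{proof}
For soundness, only $R_y$ needs an argument. Work in an $L_K$-algebra, where $y$ is a law by Lemma~\ref{lem:laws}(2). Let $g_s$ be the product of the values of the formulas in $\Gamma_s$. Put $z=1\wedge f\wedge\bigwedge_s\neg g_s$ and $a_i=z\vee\bigvee_{y_s=i}g_s$ for $i\in M_j$. The products $zz$, $zg_s$ and $g_sz$ are below $f$. So if the premises hold, the family $(a_i)$ is orthogonal, and $g_1\cdots g_k\le a_{y_1}\cdots a_{y_k}\le f$.

For completeness we use the method of \citet{Oka99}. Take the normal formulas as an alphabet, and let $P'$ be the set of derivable lists. It is closed under rotation. The rule $R_y$ makes $y$ a law of $\Ph(P')$, so this is an $L_K$-algebra by Lemma~\ref{lem:laws}(1). Assign $\val p=\{p\}^{\perp\perp}$. We show by induction that the one-letter word $A$ belongs to $\val A$.

For $p$ this is clear, and for $\neg p$ and $\bot$ it is given by the two axioms. Note that a word $u$ lies in a fact $X$ iff $\Gamma u\in P'$ for all $\Gamma\in X^\perp$. So, by the corresponding rules, a fact contains $\mathbf 1$ if it contains $\varepsilon$; it contains $A\odot B$ if it contains the word $AB$; it contains $A\with B$ if it contains $A$ or $B$; and it contains $A\oplus B$ if it contains both. This settles those four cases. For $\parr$, take $\Delta\in\val B^\perp$ and $\Gamma\in\val A^\perp$. By induction, $\Gamma,A\vdash$ and $B,\Delta\vdash$ are derivable, and hence so is $\Delta,\Gamma,A\parr B\vdash$. Thus $A\parr B\in\val{A\parr B}$.

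If now $A_1,\dots,A_k\vdash_{L_K}\bot$, then the word $A_1\cdots A_k$ belongs to $\val{A_1}\cdots\val{A_k}\subseteq P'$.

For decidability, treat $\parr$ as primitive. Every premise of a rule consists of subformulas of the conclusion and is no larger than the conclusion. So only finitely many sequents can occur in derivations of a given sequent. The empty sequent is not derivable, by soundness. Hence, in any use of $R_y$, the empty lists $\Gamma_s$ all have the same $y_s$. If $y$ is a transversal of $\sigma_j$, the conclusion therefore has at least $3\lambda_j/\ell_j>j$ formulas. So only finitely many rule instances are relevant, and they can be listed effectively when $K$ is decidable.
\end{proof}

In particular, the logic that realises an ideal in the proof of Theorem~\ref{th:main} is decidable whenever membership in the ideal is.

\section{The order of the agenda}\label{sec:order}

The axioms $D(\sigma_j)$ list their formulas in a special order. One may suspect that a chair, who arranges the agenda before the vote, could avoid all paradoxes. This is not so. The proof uses the random ordering argument of \citet{NR78}.

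\begin{theorem}\label{th:order}
Suppose that $G$ is not safe for a logic $L$. Then there is a finite set of additive formulas such that, for every ordering of it as an agenda, some profile gives an outcome that is not robustly consistent in $L$.
\end{theorem}

\begin{proof}
Take a paradox $A_1,\dots,A_k$ of $G$. Each $A_s$ is classically satisfiable, so $k\ge2$. Let $r\ge k$ be a prime. Call the elements of $\{1,\dots,k\}\times\mathbb Z_r$ \emph{points}, and call the $r^2$ sets $\{(s,as+b) : 1\le s\le k\}$, for $a,b\in\mathbb Z_r$, \emph{lines}. Two distinct lines share at most one point.

For each line $E$, choose a bijection $\pi_E:E\to\{1,\dots,k\}$, uniformly and independently. The probability that some ordering of the points makes no $\pi_E$ increasing is at most
\[
(kr)!\,(1-1/k!)^{r^2},
\]
which is less than $1$ for large $r$. So we can fix $r$ and the bijections in such a way that every ordering makes some $\pi_E$ increasing.

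For each line $E$, take a copy $A^E_1,\dots,A^E_k$ of the paradox, using disjoint sets of variables for distinct lines. For each point $x$, let $B_x$ be the additive conjunction of the formulas $A^E_{\pi_E(x)}$ over all lines $E$ through $x$. The $B_x$ are distinct, and we claim that they form the required set.

Given an ordering, choose a line $E=\{x_1<\dots<x_k\}$ with $\pi_E(x_s)=s$. Since $B_{x_s}\vdash_L A^E_s$, we have $B_{x_1},\dots,B_{x_k}\vdash_L\bot$. On the variables of $E$, let the voters follow the profile of the paradox. If another line $E'$ meets $E$, it does so in a single point $x$. On the variables of such a line, let all voters use a valuation that satisfies $A^{E'}_{\pi_{E'}(x)}$. The other variables are set arbitrarily. Then $B_{x_s}$ has the same supporters as $A_s$ had, so it is accepted.
\end{proof}

\section{Adding the usual structural rules}\label{sec:struct}

The ideal of Corollary~\ref{cor:three} excludes $\MAJ_3$ and contains $Q_{4,3}$, which has no vetoer. No cyclic logic with one of the usual structural rules realises it.

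\begin{theorem}\label{th:struct}
Let $L$ be a cyclic logic with weakening, contraction or exchange. If $\MAJ_3$ is not safe for $L$, then only the games with a vetoer are safe for $L$.
\end{theorem}

\begin{proof}
Let $G$ be a game on $N$ without a vetoer. We find a list $\sigma$ of members of $G$ whose transversals are laws of every $L$-algebra. By Lemma~\ref{lem:laws}(1) and completeness, $L$ then proves $D(\sigma)$, so $G$ is not safe.

Take a paradox $A_1,\dots,A_k$ of $\MAJ_3$, and choose two-element sets $S_s\subseteq N_{A_s}$. All three pairs occur, since otherwise one voter would satisfy all the $A_s$. Rename the voters so that $\{2,3\}$ occurs least often. Let $x$ and $y$ be elements of an $L$-algebra with $xy\le f$. The family $(x,y,\neg x\wedge\neg y)$ is orthogonal, so Lemma~\ref{lem:laws}(2) gives:
\begin{quote}
$(*)$ A product of $k$ terms is below $f$ if it has $x$ wherever $S_s=\{1,3\}$, $y$ wherever $S_s=\{2,3\}$, and either of them at each position where $S_s=\{1,2\}$.
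\end{quote}

\emph{Weakening.} All but two terms of a product can be bounded by $1$, so every non-constant word is a law. Let $\sigma$ list all members of $G$. Its transversals are non-constant.

\emph{Contraction.} In $(*)$, give one free position the same letter as its cyclic successor. The hypothesis $xy\le f$ is symmetric, so we may assume that the doubled letter is $x$. After a rotation, $xy\le f$ implies $x^{c_1}y^{d_1}\cdots x^{c_r}y^{d_r}\le f$, for fixed positive exponents with $c_1\ge2$. By contraction,
\[
xxy\le x(xy)^r\le x^{c_1}y^{d_1}\cdots x^{c_r}y^{d_r}\le f .
\]
Applying this to $x\vee x'$, we see that $xy\le f$ and $x'y\le f$ imply $xx'y\le f$. Hence $ii'w$ is a law whenever $iw$ and $i'w$ are laws.

Every non-constant word of length at least $3$ has a rotation $ii'w$ in which both $iw$ and $i'w$ are non-constant. Indeed, if two cyclically adjacent letters are equal, put them first; otherwise any rotation will do. By induction on length, every non-constant word is a law, and we take $\sigma$ as before.

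\emph{Exchange.} Let $\nu$ be the number of occurrences of $\{2,3\}$, and put $\mu=k-\nu$, so that $\mu\ge2\nu\ge2$. By $(*)$, $xy\le f$ implies both $x^\mu y^\nu\le f$ and $x^{\mu-1}y^{\nu+1}\le f$. Thus $(x\vee y)u\le f$, where $u=x^{\mu-1}y^\nu$. The first implication holds for all pairs of elements, so it can be iterated. For every $r$ we obtain
\[
(x\vee y)^{\mu^r}u^{\nu^r}\le f .
\]
Put $\kappa=\mu^r+(k-1)\nu^r$. Expanding the join shows that $x^cy^d\le f$ whenever $c+d=\kappa$ and $c,d\ge k\nu^r$.

Choose $r$ with $\mu^r\ge|N|\,|G|\,k\nu^r$, and let $\sigma$ run cyclically through $G$ for $\kappa$ steps. Let $w$ be a transversal, and let $i$ be a most frequent letter of $w$. It occurs $c\ge\kappa/|N|\ge k\nu^r$ times. As $i$ is not a vetoer, the other letters occur $d\ge\lfloor\kappa/|G|\rfloor\ge k\nu^r$ times in total. Given an orthogonal family, take $x=a_i$ and $y=\bigvee_{i'\ne i}a_{i'}$. Then $xy\le f$, and so $a_{w_1}\cdots a_{w_\kappa}\le x^cy^d\le f$.
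\end{proof}

\section{Related work}\label{sec:rel}

The closest work is that of \citet{Por13,Por17,Por18}, to which we owe the model, the additive reading of the agenda, and robust consistency. Those papers decide safety for particular logics. The notion of safety goes back to \citet{EGP12}. Impossibility theorems for general classes of logics were proved by \citet{Die07} in the monotonic case and by \citet{Wen18} in the non-monotonic case, and algebraic treatments were given by \citet{Her13} and \citet{EPZ15}. To our knowledge, the problem of realising a prescribed class of safe rules by a substructural logic has not been considered before.

When individuals and the group obey the same logic, the safe quotas on an agenda are given by $m>n-n/k$, where $k$ is the largest size of a minimally inconsistent set \citep{DL07,Por17}. The thresholds of Corollary~\ref{cor:quota} need not have this form, and they apply to all additive agendas at once.

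Different constraints for individuals and for the group, on a fixed set of issues, are studied by \citet{End18}. \citet{Pip02} showed that the classes of finite functions definable by pairs of relations are exactly those closed under minors. Theorem~\ref{th:main} has the same shape. Pippenger's theorem, however, allows arbitrary relations, whereas ours must all come from one logic, closed under substitution and cut. Theorem~\ref{th:struct} shows that such closure can destroy the conclusion. Simulation itself combines inclusion with the Rudin--Keisler order on simple games \citep{TZ99}.

Another line of work axiomatises a given voting rule in a classical language that speaks about acceptance, as in \citet{Pau07} and \citet{MP26}. Our logics have no operator for acceptance. The class of rules is determined by their consequence relation alone.

Several of our tools are borrowed. Attaching one axiom to each finite object, so that the axioms reflect an order between the objects, follows the idea of characteristic formulas \citep{Jan68}. Looking for a long piece of an axiom in each of its consequences is suggested by small cancellation theory \citep{LS77}. The passage from axioms to structural rules with cut elimination in Proposition~\ref{prop:calc} follows the general method of \citet{CGT12}.

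\section{Conclusions and future work}\label{sec:concl}

For classical voters and additive agendas, the classes of safe simple games in logics between $\FL$ and $\CL$ are exactly the ideals. Giving up exchange therefore opens the whole range between veto rules and proper rules. The logics that fill this range are built for the purpose, and their axioms are long. Their role is to show that no further connection between the safety of different rules follows from the Lambek calculus, or even from cyclic linear logic.

Two questions remain open. The first concerns finitely axiomatised logics. Theorem~\ref{th:LK} realises by finitely many axioms every ideal defined by finitely many excluded games. In the other direction, the unsafe games of a finitely axiomatised logic are recursively enumerable. We do not know whether every ideal with a recursively enumerable complement is realised by such a logic. The second question is which ideals occur with contraction but without exchange. Theorem~\ref{th:struct} settles the cyclic case only when the three-voter majority is unsafe.

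\end{document}
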